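# A short convergence proof for robust Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Ioannou, Pydi, and Loh that Newton's method, run with robust estimates of the risk and its derivatives, takes unit steps near the population minimizer and converges quadratically to a small ball around it. The proof rests on one bound for the gradient along the Newton step. Its average shows that the linesearch accepts the step, and its value at the endpoint gives the rate. The theorem is obtained with weaker hypotheses and a smaller error bound. The companion theorem for the damped phase is shown to need two corrections, and is proved in corrected form.

## 1. Introduction

Outliers and heavy tails can make an empirical risk a poor substitute for the population risk. One remedy, studied by Prasad et al. [14] for gradient descent, is to keep the optimization algorithm and replace every sample average inside it by a robust mean estimate. Ioannou, Pydi, and Loh [11] carried this out for Newton's method with backtracking linesearch. Their main convergence result [11, Theorem 1] makes three assertions about an initialization with small gradient: every stepsize equals 1, the gradient stays small, and the error decays doubly exponentially down to a level set by the estimation errors.

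In this paper, we derive all three assertions from one inequality. Let $g$ and $H$ be the estimated gradient and Hessian of the risk $f$ at $\theta$, and let $s=-H^{-1}g$. The linear model $g+uHs$ predicts that the gradient at $\theta+us$ is $(1-u)g$. If the Hessian of $f$ is $L$-Lipschitz, then

$$
\|\nabla f(\theta+us)-(1-u)g\|\le \omega+\tfrac L2\|s\|^2,\qquad 0\le u\le 1,
$$

where a single number $\omega$ accounts for both estimation errors. Integrating over $u$ gives the exit condition of the linesearch. Setting $u=1$ shows that the gradient stays small, and gives a recursion $y_{t+1}\le\max\{y_t^2,b\}$ whose solution is immediate.

### 1.1 Related Work

The only earlier proof of the theorem known to us is the original one [11, Appendix A.1], which perturbs the two-phase analysis of Boyd and Vandenberghe [5, Section 9.5.3]. It introduces a noisy Newton decrement, integrates twice to obtain a cubic bound on $f$, and estimates the noise in the first two directional derivatives separately. It then makes a second expansion for the gradient, and solves a recursion $y_{t+1}\le y_t^2+b$ by an induction with cross terms. The proof below needs no decrement and no cross terms, makes one expansion, and handles the derivative errors once. The last step of the induction in the arXiv version of [11] bounds $\frac32+\frac34+1$ by $3$; our argument confirms that the stated constants are nevertheless valid.

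The ingredients we use are classical. With exact derivatives, the inequality above is the usual residual estimate for damped Newton methods; see Bank and Rose [2] or Polyak and Tremba [13]. Treating all perturbations as one residual is the viewpoint of inexact Newton methods [7, 8]. That a Newton-like step changes $f$ by about $\frac12g^Ts$, and is therefore eventually accepted, is also well known; see Dennis and Moré [9]. Our contribution is to show that one such estimate yields the whole of [11, Theorem 1], constants included.

Several other papers treat optimization with noise. A linesearch with an additive tolerance appears in Berahas et al. [4]. Bellavia et al. [3] study Newton-CG methods with noisy evaluations, but their local result assumes that the unit step is accepted. Avella-Medina et al. [1] prove quadratic convergence for a differentially private Newton method without linesearch. Finally, it is known that Hessian errors affect the speed of convergence rather than the limiting accuracy [6, 10, 12]. Corollary 1 is an instance of that principle.

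### 1.2 Outline

Section 2 describes the algorithm and the assumptions. Section 3 states the results and compares them with those of [11]. Section 4 explains how they enter the application to generalized linear models (GLMs), and Section 5 concludes. The proofs are in Appendix A, and two counterexamples are in Appendix B.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2. Background

### 2.1 The Algorithm

Let $f:\mathbb R^p\to\mathbb R$ be the population risk, with minimizer $\theta^*$. The algorithm sees only estimates $\tilde f$, $g$, and $H$ of $f$, $\nabla f$, and $\nabla^2f$, where $H$ is symmetric. Fix $\kappa_1\in(0,\frac12)$, $\kappa_2\in(0,1)$, and a tolerance $\zeta\ge0$. Starting from $\theta_0$, the iterates are

$$
\theta_{t+1}=\theta_t+\alpha_ts_t,\qquad s_t=-H(\theta_t)^{-1}g(\theta_t),
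$$

where $\alpha_t$ is the first $\alpha$ in the sequence $1,\kappa_2,\kappa_2^2,\dots$ for which

$$
\tilde f(\theta_t+\alpha s_t)\le\tilde f(\theta_t)+\kappa_1\alpha\,g(\theta_t)^Ts_t+\zeta. \tag{1}
$$

### 2.2 Assumptions

The following conditions, taken from [11], are in force throughout.

**Assumption 1.** The function $f$ is twice differentiable, and $\nabla^2f$ is $L$-Lipschitz. Moreover, $mI\preceq\nabla^2f\preceq MI$, with $m>0$, on a convex set containing $\theta^*$, the iterates, and the trial points of the linesearch.

In [11], this set is an unspecified neighborhood of $\theta_0$. Theorem 1 below uses only the lower bound, and only on the segments joining $\theta^*$ to the iterates, where the original proof uses it as well.

**Assumption 2.** Each value of $\tilde f$ used in (1) is within $\zeta/4$ of the corresponding value of $f$. For some $\alpha_g,\beta_g,\alpha_h,\beta_h\ge0$, every iterate $\theta$ satisfies

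$$
\|g(\theta)-\nabla f(\theta)\|\le\alpha_g\|\theta-\theta^*\|+\beta_g,\qquad
\|H(\theta)-\nabla^2f(\theta)\|\le\alpha_h\|\theta-\theta^*\|+\beta_h .
$$

Since $\nabla f(\theta^*)=0$, integrating the lower Hessian bound from $\theta^*$ to an iterate $\theta$ gives the standard inequalities

$$
m\|\theta-\theta^*\|\le\|\nabla f(\theta)\|,\qquad \tfrac m2\|\theta-\theta^*\|^2\le f(\theta)-f(\theta^*). \tag{2}
$$

## 3. General Analysis for Robust Newton's Method

As in [11], define

$$
\eta:=\frac{m^2}{8L}\min\{3(1-2\kappa_1),\,2\},\qquad
\gamma_g:=\frac{2\eta\alpha_g}{m}+\beta_g,\qquad
\gamma_h:=\frac{2\eta\alpha_h}{m}+\beta_h .
$$

We combine the two error levels into

$$
\omega:=\gamma_g+\frac{2\eta}{m}\,\gamma_h .
$$

The main result concerns the pure Newton phase. It is proved in Appendix A.1.

**Theorem 1.** *Suppose $\|\nabla f(\theta_0)\|<\eta$, $\omega\le\eta/2$, and $\zeta\ge4\eta\omega/m$. Then for every $t\ge0$, the step $s_t$ is well defined, $\alpha_t=1$, $\|\nabla f(\theta_t)\|<\eta$, and*

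$$
\|\theta_t-\theta^*\|\le\max\left\{\frac{3m}{4L}\left(\frac12\right)^{2^t},\ \frac{6\omega}{m}\right\}. \tag{3}
$$

**Remark 1.** Theorem 1 contains [11, Theorem 1] at full strength. That result is stated in terms of

$$
c_2:=\eta\left(\frac{4\gamma_gL}{m^2}+\frac{2\gamma_h}{m}\right)+\frac{2L\gamma_g^2}{m^2}+\gamma_g+\frac{2\gamma_g\gamma_h}{m}.
$$

It assumes $\|\nabla f(\theta_0)\|<\eta$, $\gamma_g\le\eta$, $\gamma_h\le m/2$, and

$$
c_2\le\min\left\{\frac\eta2,\frac{m^2}{24L}\right\},\qquad
\zeta\ge\frac{8\gamma_g\eta}{m}+\frac{16\gamma_h\eta^2}{m^2}=\frac{8\eta\omega}{m}.
$$

Its conclusions are those of Theorem 1, with $\frac mL(\frac12)^{2^t}+\frac{6c_2}{m}$ on the right side of (3). Both terms of $\omega$ occur in $c_2$, so $\omega\le c_2$. Hence those hypotheses imply ours, and our bound implies theirs.

The same expansion shows that the Hessian error disappears from the limiting radius. The proof is in Appendix A.2.

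**Corollary 1.** *Under the hypotheses of Theorem 1, for every $t\ge0$,*

$$
\|\theta_t-\theta^*\|\le\frac\eta m\left(\frac23\right)^t+\frac{5\gamma_g}{m}.
$$

For completeness, we also treat the damped phase, which brings the iterates into the region covered by Theorem 1. The proof, in Appendix A.3, is the usual descent argument of [5, 11]. Define

$$
\gamma:=\kappa_1\kappa_2\,\frac mM\left(\frac12-\kappa_1\right)\frac{\eta^2}{8M},\qquad
R:=\sqrt{\frac{2(f(\theta_0)-f(\theta^*))}{m}} .
$$

**Theorem 2.** *Suppose $4\eta\omega/m\le\zeta\le\gamma/2$ and*

$$
\alpha_gR+\beta_g\le\frac\eta8\sqrt{\frac mM},\qquad \alpha_hR+\beta_h\le\frac m2. \tag{4}
$$

*Then all iterates are well defined. Whenever $\|\nabla f(\theta_t)\|\ge\eta$, we have $f(\theta_t)\le f(\theta_0)$ and $f(\theta_{t+1})-f(\theta_t)<-3\gamma$.*

**Remark 2.** Theorem 2 of [11] uses the larger radius $2R\sqrt{M/m}$ in place of $R$, and claims a decrease of $\gamma/2$. Apart from these improvements, we have made two corrections.

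1. In [11], the factor $\eta^2/(8M)$ appears as $\eta^2/(4\sqrt{2M})$, both in $\gamma$ and in the condition on the gradient error. Replacing it gives our $\gamma$ and the first bound in (4).
2. In [11], the Hessian error may be as large as $M$ rather than $m/2$.

Appendix B shows that each of these features makes the original statement false. The second correction costs nothing when $\alpha_h=0$, as in both applications in [11], because the condition on $\zeta$ already forces $\beta_h\le m/4$.

Under the hypotheses of Theorem 2, the damped phase lasts at most $(f(\theta_0)-f(\theta^*))/(3\gamma)$ steps, after which Theorem 1 applies. For $\omega>0$, we therefore have

$$
\|\theta_T-\theta^*\|\le\frac{6\omega}{m}\le\frac{6c_2}{m}
\qquad\text{for all}\qquad
T\ge\frac{f(\theta_0)-f(\theta^*)}{3\gamma}+\log_2\log_2\frac{m^2}{L\omega}. \tag{5}
$$

## 4. Application to GLMs

The GLM results [11, Theorems 3 and 4] combine a bound of the form (5), with radius $12c_2/m$, and deviation bounds for particular robust mean estimators. For sample size $n$, the error levels reported there are as follows.

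| Model | $\gamma_g$ | $\gamma_h$ |
|---|---|---|
| Huber $\epsilon$-contamination, $n$ large | $O(\sqrt{\epsilon\log p})$ | $O(p\sqrt{\epsilon\log p})$ |
| Heavy tails | $O(\sqrt{p/n})$ | $O(\sqrt{p^2/n})$ |

Consider a run on which our assumptions and the hypotheses of Theorem 2 hold with these levels, and treat $m$ and $\eta$ as constants. Then (5) gives an error of the order shown in the last column, which is the rate stated in [11]. By Corollary 1, a further $O(\log(\eta/\gamma_g))$ steps reduce it to the order shown in the middle column.

We do not reprove the deviation bounds, and none of our proofs uses them. They concern a fixed $\theta$, so verifying Assumption 2 at data-dependent points requires an additional device, such as fresh samples or bounds uniform in $\theta$.

## 5. Discussion

Two observations make the proof of Theorem 1 short. First, the hypotheses of [11] on $c_2$ and $\zeta$ both control the same number $\omega$. Second, the condition $\omega\le\eta/2$ forces $H\succeq\frac{3m}4I$ and $\|s\|<2\eta/m$, whereas the original argument works with $H\succeq\frac m2I$. This extra room lets a uniform bound on the gradient replace the cubic expansion of $f$. It also makes the right side of the recursion a convex combination, which is bounded by a maximum.

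Corollary 1 removes the Hessian error from the final accuracy, but not from the hypotheses. The admissible contamination level and sample size in Section 4 still depend on how well the Hessian can be estimated.

## Appendix A. Proofs of Optimization-Theoretic Results

When an iterate $\theta$ is fixed, we write $g=g(\theta)$, $H=H(\theta)$, and $s=-H^{-1}g$.

### A.1 Proof of Theorem 1

Put $r(\theta):=\frac4{3m}(\|\nabla f(\theta)\|+\omega)$, and let $\theta$ be an iterate with $\|\nabla f(\theta)\|<\eta$. By (2), the errors in $g$ and $H$ are at most $\gamma_g$ and $\gamma_h$. Since $\omega\le\eta/2$, we have $\gamma_h\le m/4$, so $H\succeq\frac{3m}4I$. Together with $\gamma_g\le\omega$, this gives

$$
\|s\|\le r(\theta)<\frac{2\eta}{m}\le\frac m{2L}. \tag{6}
$$

For $u\in[0,1]$, the relation $Hs=-g$ yields

$$
\begin{aligned}
\nabla f(\theta+us)-(1-u)g={}&[\nabla f(\theta)-g]+u[\nabla^2f(\theta)-H]s\\
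&+\int_0^u[\nabla^2f(\theta+vs)-\nabla^2f(\theta)]s\,dv .
\end{aligned}\tag{7}
$$

The three terms have norms at most $\gamma_g$, $\gamma_h\|s\|$, and $\frac L2\|s\|^2$. Hence, by (6),

$$
\|\nabla f(\theta+us)-(1-u)g\|\le\omega+\tfrac L2\|s\|^2. \tag{8}
$$

*The unit step is accepted.* Since $f(\theta+s)-f(\theta)=\int_0^1\nabla f(\theta+us)^Ts\,du$, inequality (8) gives

$$
f(\theta+s)-f(\theta)\le\tfrac12g^Ts+\tfrac L2\|s\|^3+\omega\|s\|.
$$

By (6) and the definition of $\eta$, we have $\frac L2\|s\|\le\frac{L\eta}m\le(\frac12-\kappa_1)\frac{3m}4$. The middle term is thus at most $(\frac12-\kappa_1)s^THs=(\kappa_1-\frac12)g^Ts$. The last term is at most $2\eta\omega/m\le\zeta/2$. So $f(\theta+s)-f(\theta)\le\kappa_1g^Ts+\zeta/2$. Passing from $f$ to $\tilde f$ costs at most another $\zeta/2$, and (1) holds with $\alpha=1$.

*The gradient stays small.* Take $u=1$ in (8) and use (6):

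$$
\|\nabla f(\theta+s)\|\le\omega+\frac L2\,r(\theta)^2<\frac\eta2+\frac L2\cdot\frac{2\eta}m\cdot\frac m{2L}=\eta. \tag{9}
$$

By induction, everything above applies to every iterate.

*The rate.* Let $y_t:=\frac Lm\,r(\theta_t)$ and $b:=8L\omega/m^2\le1$. The first inequality in (9) reads

$$
y_{t+1}\le\tfrac23y_t^2+\tfrac13b\le\max\{y_t^2,\,b\}.
$$

Since $y_0<\frac12$ and $b^2\le b$, it follows that $y_t\le\max\{(\frac12)^{2^t},b\}$. Finally, (2) gives $\|\theta_t-\theta^*\|\le\frac34r(\theta_t)=\frac{3m}{4L}y_t$, which proves (3). ∎

### A.2 Proof of Corollary 1

We saw above that $\gamma_h+\frac L2\|s_t\|\le\frac m2$ and $H(\theta_t)\succeq\frac{3m}4I$. Identity (7) with $u=1$ therefore gives

$$
\|\nabla f(\theta_{t+1})\|\le\gamma_g+\tfrac m2\|s_t\|\le\gamma_g+\tfrac23\big(\|\nabla f(\theta_t)\|+\gamma_g\big).
$$

Iterating, we get $\|\nabla f(\theta_t)\|\le(\frac23)^t\eta+5\gamma_g$. Now apply (2). ∎

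### A.3 Proof of Theorem 2

Since $\gamma\le\eta^2/m$, the condition on $\zeta$ implies $\omega\le\eta/2$. By Theorem 1, once the gradient norm falls below $\eta$, all later steps are well defined and it stays below $\eta$. By induction, it suffices to show that from an iterate $\theta$ with $f(\theta)\le f(\theta_0)$ and $\|\nabla f(\theta)\|\ge\eta$, the step is well defined and lowers $f$ by more than $3\gamma$.

By (2), such an iterate has $\|\theta-\theta^*\|\le R$. Thus (4) gives $\|g\|\ge\frac78\eta$ and $\frac m2I\preceq H\preceq\frac{3M}2I$. The number $q:=-g^Ts=s^THs=g^TH^{-1}g$ therefore satisfies

$$
q\ge\frac m2\|s\|^2,\qquad q\ge\frac{2\|g\|^2}{3M}\ge\frac{\eta^2}{2M}.
$$

Taking the geometric mean, $q\ge\frac\eta2\sqrt{m/M}\,\|s\|\ge4\|g-\nabla f(\theta)\|\,\|s\|$. For $\alpha\in[0,1]$, it follows that

$$
f(\theta+\alpha s)-f(\theta)\le\alpha\nabla f(\theta)^Ts+\frac M2\alpha^2\|s\|^2\le-\alpha q\left(\frac34-\frac Mm\alpha\right).
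$$

Hence (1) holds for every trial value $\alpha\le\bar\alpha:=\frac mM(\frac12-\kappa_1)$, and the linesearch returns some $\alpha\ge\kappa_2\bar\alpha$. For this $\alpha$, condition (1) and Assumption 2 give

$$
f(\theta+\alpha s)-f(\theta)\le-\kappa_1\kappa_2\bar\alpha\,\frac{\eta^2}{2M}+\frac{3\zeta}2\le-4\gamma+\frac{3\gamma}4<-3\gamma. \qquad ∎
$$

## Appendix B. Counterexamples for the Damped Phase

Both examples concern Theorem 2 in the arXiv version of [11]. We take $p=1$, $\kappa_1=\frac16$, $\kappa_2=\frac12$, and a large parameter $a$.

*The factor $\sqrt{2M}$.* Let $f(\theta)=a\theta^2/2$, $m=M=L=a$, and $\theta_0=1$, with exact estimates and $\zeta=0$. All hypotheses of that theorem hold, and $|f'(\theta_0)|=a\ge\eta=a/4$. The claimed decrease is a positive constant times $a^{3/2}$. For large $a$, this exceeds $f(\theta_0)-f(\theta^*)=a/2$, which is impossible.

*The Hessian tolerance $M$.* Let $f(\theta)=\theta^2/2$, $m=L=1$, $M=4$, and $\theta_0=a$. Let $\tilde f$ and $g$ be exact, and let $H(\theta)=1-|\theta|/a$, so that $\alpha_h=1/a$ and $\beta_h=0$. The Hessian condition of [11], namely $2R\sqrt{M/m}\,\alpha_h+\beta_h\le M$, holds with equality. With $\zeta=8\eta\omega/m=1/(2a)$, the remaining hypotheses hold for large $a$, under either definition of $\gamma$. However, $H(\theta_0)=0$ and $g(\theta_0)\ne0$, so the first Newton step does not exist.

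## References

[1] M. Avella-Medina, C. Bradshaw, and P.-L. Loh. Differentially private inference via noisy optimization. arXiv:2103.11003.

[2] R. E. Bank and D. J. Rose. Global approximate Newton methods. *Numerische Mathematik*, 37:279–295, 1981.

[3] S. Bellavia, E. Fabrizi, and B. Morini. Linesearch Newton-CG methods for convex optimization with noise. arXiv:2205.06710.

[4] A. S. Berahas, R. H. Byrd, and J. Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. arXiv:1803.10173.

[5] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[6] N. Brisebarre, G. Carrino, T. Mary, and E. Riccietti. Mixed precision Newton's method for optimization. arXiv:2607.04828.

[7] E. Cătinaş. Inexact perturbed Newton methods and applications to a class of Krylov solvers. *Journal of Optimization Theory and Applications*, 108(3):543–571, 2001.

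[8] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19(2):400–408, 1982.

[9] J. E. Dennis and J. J. Moré. Quasi-Newton methods, motivation and theory. *SIAM Review*, 19(1):46–89, 1977.

[10] M. A. Erdogdu and A. Montanari. Convergence rates of sub-sampled Newton methods. arXiv:1508.02810.

[11] E. Ioannou, M. S. Pydi, and P.-L. Loh. Robust empirical risk minimization via Newton's method. arXiv:2301.13192.

[12] C. T. Kelley. *Iterative Methods for Linear and Nonlinear Equations*. SIAM, 1995.

[13] B. Polyak and A. Tremba. Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810.

[14] A. Prasad, A. S. Suggala, S. Balakrishnan, and P. Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485.
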